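# Near-Minimax Estimation under Elliptical Bounds in Normal Linear Models with Arbitrary Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation under quadratic loss is considered in a normal linear model with known error covariance, when the parameter lies in a bounded intersection of $k$ concentric ellipsoids. The design matrix may have any known distribution which does not involve the parameter. The minimax risk is shown to lie between the expected sum of the eigenvalues of a normal posterior covariance matrix and the same sum with its $24k$ largest terms omitted. A ridge estimator achieves the upper bound. No condition is placed on the dimension, the sample size, or the orientation of the ellipsoids, and the order $k$ cannot be reduced. The lower bound comes from one log-concave prior which imitates a given normal prior for all designs and all quadratic losses at once. For a single ellipsoid and a normal mean vector with covariance matrix $\Sigma$, under squared error loss, the linear minimax risk exceeds the minimax risk by less than the largest eigenvalue of $\Sigma$, and this constant is best possible.

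*AMS subject classifications:* primary 62C20; secondary 62H12, 62J07.

*Key words and phrases:* minimax, elliptical bounds, random design, ridge regression, information inequality.

## 1. INTRODUCTION

The subject of this paper is estimation of a linear transform $L\theta$, under squared error loss, in the normal linear model $Y=X\theta+\varepsilon$. The parameter is known to lie in a bounded set
$$B=\{\theta\in R^p:\ \theta^\top K_j\theta\le 1,\ j=1,\dots,k\},$$
where the $K_j$ are nonnegative definite and need not commute. The error covariance is known. The design $X$ may be random, with any known distribution which does not involve $\theta$.

Exact solutions are rare even when $X=I$. Casella and Strawderman [1] found them for short intervals. Berry [2] proved that the uniform prior on the boundary of a small sphere is least favorable, and Marchand and Perron [3] showed that this holds for all radii up to $\sqrt p$. Berry closed by observing that general elliptical bounds call for asymmetrical priors. Two asymmetrical priors are constructed here, and each is least favorable up to a remainder which has no factor depending on the dimension.

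Most work on elliptical bounds compares the minimax risk $\rho$ with the Bayes risk $\Phi$ of the worst normal prior which meets the bounds on average. For sequence models, Pinsker [4] proved that $\rho/\Phi\to1$ as the noise vanishes, and Donoho, Liu, and MacGibbon [5] proved that $\Phi\le1.25\rho$. Remainders in Pinsker's theorem are given by Belitser and Levit [6] and Allard [7]. For a Sobolev ellipsoid with $N$ effective coordinates, the relative error in [7] is of order $(\log N/N)^{1/2}$. For a fixed design and several ellipsoids, Juditsky and Nemirovski [8] determined $\rho$ up to a logarithmic factor. For random designs, Dicker [9] proved asymptotic minimaxity of ridge regression with spherical bounds and normal covariates. Pathak, Wainwright, and Xiao [10] proved that $\Phi/4\le\rho\le\Phi$ for one ellipsoid and an arbitrary random design.

The main result, Theorem 3.2, states that
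$$E\sum_{i>24k}\lambda_i\ \le\ \rho\ \le\ E\sum_{i\ge1}\lambda_i=\Phi, \tag{1.1}$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the posterior covariance matrix of $L\theta$ under the worst normal prior. Thus no estimator improves the ridge bound $\Phi$ by more than the risk of $24k$ coordinates, whatever the design. Corollary 3.1 gives a version for sequentially chosen designs.

The usual way to fit a normal prior into $B$ is to shrink it by an amount matching the fluctuations of the quadratic forms, and then to truncate it. The loss from doing so grows with the dimension. Here a normal density is instead multiplied by a polynomial which vanishes on the boundary. The key step is an information inequality for such densities in which each bound costs only a fixed number of dimensions.

The last part of Section 3 returns to Berry's setting of one ellipsoid and an observation from $N_p(\theta,\Sigma)$, with $L=I$. An explicit prior on the boundary gives $\Phi-\lambda_1(\Sigma)<\rho\le\Phi$, and the coefficient of $\lambda_1(\Sigma)$ cannot be reduced.

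## 2. PRELIMINARIES

For a symmetric matrix $M$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ denote its eigenvalues and $M_+$ its positive part. Then $\operatorname{tr}M_+$ is the maximum of $\operatorname{tr}\Pi M$ over orthogonal projections $\Pi$. The symbol $\preceq$ denotes the nonnegative definite order, and $\|\cdot\|_F$ is the Frobenius norm.

The data are an $n\times p$ matrix $X$ and $Y=X\theta+\varepsilon$, where $\varepsilon\sim N_n(0,I)$ is independent of $X$. A known positive definite error covariance is reduced to this case by a linear transformation. Put $S=X^\top X$. Boundedness of $B$ means that $\sum K_j\succ0$. For a fixed matrix $L$ define
$$R(\theta,\delta)=E_\theta\|\delta(X,Y)-L\theta\|^2,\qquad \rho=\inf_\delta\sup_{\theta\in B}R(\theta,\delta).$$

The prior $N_p(0,T)$ meets the bounds on average when $T$ lies in the compact convex set
$$\mathcal T=\{T\succeq0:\ \operatorname{tr}K_jT\le1,\ j=1,\dots,k\}.$$
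If $T=FF^\top$, the posterior covariance matrix of $\theta$ is
$$P(T,S)=F(I+F^\top SF)^{-1}F^\top .$$
The Bayes estimator is the ridge estimator $\delta_T=G_TY$, where $G_T=LTX^\top(I+XTX^\top)^{-1}$. Set
$$\Phi=\max_{T\in\mathcal T}E\operatorname{tr}LP(T,S)L^\top. \tag{2.1}$$
The maximum is attained, since $P(T,S)$ is continuous in $T$ and $P(T,S)\preceq T$. The next lemma is essentially known; see Pilz [11] and [8, 10].

LEMMA 2.1. *If $T$ attains* (2.1), *then $R(\theta,\delta_T)\le\Phi$ on $B$. If $k=1$, then $\Phi$ is the minimax risk among estimators linear in $Y$.*

*Proof.* For a matrix $G$ depending on $X$ let
$$r(G,T)=E\{\operatorname{tr}(GX-L)T(GX-L)^\top+\|G\|_F^2\}.$$
This is affine in $T$. It is minimized by $G=G_T$, and the minimum is the expectation in (2.1). For $T_1\in\mathcal T$ and $0<s<1$ put $T_s=(1-s)T+sT_1$. Then
$$\Phi\ge r(G_{T_s},T_s)\ge(1-s)\Phi+s\,r(G_{T_s},T_1).$$
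Hence $r(G_{T_s},T_1)\le\Phi$, and Fatou's lemma gives
$$r(G_T,T_1)\le\Phi=r(G_T,T)\qquad\text{for all }T_1\in\mathcal T. \tag{2.2}$$
The choice $T_1=\theta\theta^\top$ proves the first assertion. If $k=1$, then $T$ is a convex combination of matrices $\theta\theta^\top$ with $\theta\in B$. Every $GY$ therefore has maximum risk at least $r(G,T)\ge\Phi$. ∎

Let $\mathcal F_k$ denote the class of probability densities on $R^d$, for any $d$, of the form
$$f(\theta)\propto e^{-U(\theta)}\prod_{j=1}^k\big(t_j(\theta)\big)_+^4. \tag{2.3}$$
Here $U,t_1,\dots,t_k$ are polynomials of degree at most two such that
$$\Lambda=\nabla^2U\succeq0,\qquad A_j=-4\nabla^2t_j\succeq0,\qquad \sum A_j\succ0 .$$
Such a density is log-concave and continuously differentiable, and it has compact support. Let $\Gamma$ denote its covariance matrix. For the given representation (2.3) define
$$H(\theta)=\Lambda+\sum_j\frac{A_j}{t_j(\theta)},\qquad \bar H=EH(\theta).$$
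Then
$$-\nabla^2\log f=H+4\sum_j t_j^{-2}\,\nabla t_j\nabla t_j^\top. \tag{2.4}$$

The class $\mathcal F_k$ is preserved by three operations.

- An invertible affine change of variable leaves $\operatorname{tr}\Gamma\bar H$ unchanged.
- Conditioning on an affine subspace replaces $H$ by its compression to the directions of that subspace.
- Multiplication by the normal likelihood replaces $H$ by $H+S$.

Two published results will be used. Prékopa [12] proved that marginals of log-concave functions are log-concave. The inequality of Brascamp and Lieb [13], in the form given in [14], states that
$$\operatorname{Var}\phi\le E\,\nabla\phi^\top(\nabla^2V)^{-1}\nabla\phi \tag{2.5}$$
for smooth $\phi$, under a density $e^{-V}$ on an open convex set with $\nabla^2V\succ0$.

## 3. MAIN RESULTS

The ordinary information inequality bounds $\Gamma$ from below by the inverse of the expectation of (2.4). The last term of (2.4) has rank at most $k$ at each point, but its expectation is not small. For example, it equals $\bar H/3$ when $k=1$ and $U=0$. The first three lemmas show that this term can nevertheless be discarded at a cost proportional to $k$.

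Multiplying $t_j$ by a positive constant changes neither $f$ nor $H$. After such rescalings and an affine change of variable, any $f\in\mathcal F_k$ satisfies
$$E\theta=0,\qquad E(1/t_j)=1\ \text{ for all }j,\qquad \bar H=\Lambda+\sum A_j=I. \tag{3.1}$$

LEMMA 3.1. *Under* (3.1),
$$Et_j\le\tfrac54,\qquad \operatorname{Var}(1/t_j)\le\tfrac13,\qquad \Gamma\preceq\tfrac54I,$$
*and $\operatorname{Var}(\theta^\top M\theta)\le\frac{35}4\|M\|_F^2$ for every $d\times d$ matrix $M$.*

*Proof.* Fix $j$. For $q=4,5,6$ the function
$$s\mapsto\int(s+t_j)_+^q\,e^{-U}\prod_{l\ne j}(t_l)_+^4\,d\theta$$
is finite and twice differentiable. It is log-concave by Prékopa's theorem. Its second logarithmic derivative at $s=0$ is thus nonpositive, which gives the Berwald–Borell type inequality (cf. [15])
$$Et_j^{q-4}\,Et_j^{q-6}\le\frac q{q-1}\,(Et_j^{q-5})^2 .$$
The three values of $q$ yield
$$Et_j^{-2}\le\tfrac43,\qquad Et_j\le\tfrac54,\qquad Et_j^2\le\tfrac65(Et_j)^2. \tag{3.2}$$
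This proves the first two assertions.

For vectors $x$ and $y$, (3.1) gives
$$2x^\top y=2x^\top\Lambda y+2\sum x^\top A_ly\le x^\top\Big(\Lambda+\sum t_lA_l\Big)x+y^\top Hy .$$
Taking $y=H^{-1}x$ shows that $H^{-1}\preceq\Lambda+\sum t_lA_l$. By (2.4) and (2.5),
$$\operatorname{Var}\phi\le E\,\nabla\phi^\top\Big(\Lambda+\sum t_lA_l\Big)\nabla\phi. \tag{3.3}$$
Linear functions $\phi$ now give $\Gamma\preceq\frac54I$.

Let $E_j$ denote expectation under the density $t_jf/Et_j$. Since $-\log t_j$ is convex, (3.3) also holds under this density. By (3.2) and the Cauchy–Schwarz inequality,
$$E_jt_l=\frac{E(t_jt_l)}{Et_j}\le\tfrac65Et_l\le\tfrac32 .$$
The covariance matrix under $E_j$ is therefore at most $\frac32I$. For a unit vector $u$,
$$(E_j\,u^\top\theta)^2=\frac{\operatorname{Cov}(t_j,u^\top\theta)^2}{(Et_j)^2}\le\frac15\cdot\frac54=\frac14 .$$
Thus $E_j\theta\theta^\top\preceq\frac74I$, and $E(t_j\theta\theta^\top)\preceq\frac{35}{16}I$. Application of (3.3) with $\nabla\phi=(M+M^\top)\theta$ yields
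$$\operatorname{Var}(\theta^\top M\theta)\le\tfrac{35}{16}\|M+M^\top\|_F^2\le\tfrac{35}4\|M\|_F^2.\qquad∎$$

LEMMA 3.2. *Every $f\in\mathcal F_k$ on $R^d$ satisfies $\operatorname{tr}\Gamma\bar H\ge d-4k$.*

*Proof.* Assume (3.1), and write
$$t_j=\tau_j-w_j^\top\theta-\tfrac18\theta^\top A_j\theta,\qquad \omega=4\sum_jE\,\frac{w_j^\top\theta}{t_j}.$$
Then $-\nabla\log f=\nabla U(0)+H\theta+4\sum w_j/t_j$. Let $Q$ be the orthogonal projection onto the span of $w_1,\dots,w_k$. Integration by parts against the vector fields $\theta$ and $Q\theta$ gives
$$d=E\,\theta^\top H\theta+\omega,\qquad \operatorname{tr}Q=E\,\theta^\top QH\theta+\omega. \tag{3.4}$$

By (3.1), $H=I+\sum(t_j^{-1}-1)A_j$. Since $\theta^\top A_j\theta=8(\tau_j-t_j-w_j^\top\theta)$,
$$E\,\theta^\top H\theta=\operatorname{tr}\Gamma+\sum_j\operatorname{Cov}(t_j^{-1},\theta^\top A_j\theta)=\operatorname{tr}\Gamma+8\sum_j(Et_j-1)-2\omega .$$
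The first identity in (3.4) and the bound $Et_j\le\frac54$ therefore give
$$d\le\operatorname{tr}\Gamma+2k-\omega .$$

The second identity in (3.4) and Lemma 3.1 give
$$-\omega=\operatorname{tr}Q(\Gamma-I)+\sum_j\operatorname{Cov}(t_j^{-1},\theta^\top QA_j\theta)\le\frac k4+\sqrt{\frac{35}{12}}\,\sum_j\|QA_j\|_F .$$
Now $\sum A_j^2\preceq\sum A_j\preceq I$. Hence $\sum\|QA_j\|_F^2\le\operatorname{tr}Q\le k$, and so $\sum\|QA_j\|_F\le k$. Since $\sqrt{35/12}<7/4$, it follows that $-\omega\le2k$. ∎

The next lemma turns this single trace inequality into one which holds on every subspace. It is also linear in $\Gamma$ and $\bar H$, so it can be averaged over posterior distributions.

LEMMA 3.3. *For every $f\in\mathcal F_k$ and every orthogonal projection $\Pi$,*
$$\operatorname{tr}\Pi(2I-\Gamma-\bar H)\le8k. \tag{3.5}$$

*Proof.* The proof is by induction on $d$. The assertion is trivial for $d\le4k$.

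Suppose first that $\Pi\ne I$, and condition on $(I-\Pi)\theta$. The conditional densities belong to $\mathcal F_k$ in a lower dimension. Hence, almost surely,
$$\operatorname{tr}\operatorname{Cov}\big(\Pi\theta\mid(I-\Pi)\theta\big)+E\big(\operatorname{tr}\Pi H\mid(I-\Pi)\theta\big)\ge2\operatorname{tr}\Pi-8k .$$
The expectation of the first term is at most $\operatorname{tr}\Pi\Gamma$, and (3.5) follows.

Now let $\Pi=I$, and put $M=\Gamma+\bar H$. If $u^\top Mu\ge2$ for some unit vector $u$, then (3.5) follows from the case $\Pi=I-uu^\top$. Otherwise $0\preceq M\preceq2I$, and Lemma 3.2 gives
$$d-4k\le\operatorname{tr}\Gamma\bar H\le\tfrac14\operatorname{tr}M^2\le\tfrac12\operatorname{tr}M .$$
This is (3.5). ∎

The prior can now be constructed. Fix a nonzero $T\in\mathcal T$, and write $T=FF^\top$, where $F$ is $p\times d$ of rank $d$. For $\eta\in R^d$ and $\Lambda\succeq0$ let
$$t_j(\eta)=1-\eta^\top F^\top K_jF\eta,\qquad f_\Lambda(\eta)=\frac1{Z(\Lambda)}\,e^{-\eta^\top\Lambda\eta/2}\prod_j\big(t_j(\eta)\big)_+^4,$$
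where $Z(\Lambda)$ is the normalizing constant.

LEMMA 3.4. *The function $\log Z(\Lambda)+\frac12\operatorname{tr}\Lambda$ attains its minimum over $\Lambda\succeq0$. At a minimizer, $f_\Lambda$ satisfies*
$$\operatorname{tr}(\bar H-I)_+\le16k .$$

*Proof.* Integration over a small ball about the origin gives $Z(\Lambda)\ge c(1+\operatorname{tr}\Lambda)^{-d/2}$ for some $c>0$. The function thus tends to infinity with $\Lambda$, and a minimizer exists. The gradient is $\frac12(I-\Gamma)$, so at a minimizer
$$\Gamma\preceq I,\qquad\operatorname{tr}\Lambda\Gamma=\operatorname{tr}\Lambda .$$

Here $A_j=8F^\top K_jF$ has trace at most $8$, and $-\nabla\log f_\Lambda=H\eta$. Integration by parts gives
$$d=E\,\eta^\top H\eta=\operatorname{tr}\Lambda+8\sum_j\{E(1/t_j)-1\}\ge\operatorname{tr}\bar H-8k .$$
Lemma 3.3 and $\Gamma\preceq I$ give $\operatorname{tr}(I-\bar H)_+\le8k$. Therefore
$$\operatorname{tr}(\bar H-I)_+=\operatorname{tr}(\bar H-I)+\operatorname{tr}(I-\bar H)_+\le16k.\qquad∎$$

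Let $\pi_T$ denote the distribution of $\theta=F\eta$ when $\eta$ has the density selected in Lemma 3.4, and let $\pi_0$ be the point mass at the origin. The prior $\pi_T$ is supported on $B$. Its construction involves neither the design nor the loss.

THEOREM 3.1. *Let $T\in\mathcal T$. For every nonrandom design $X$ and every matrix $L$,*
$$\inf_\delta\int R(\theta,\delta)\,d\pi_T(\theta)\ \ge\ \sum_{i>24k}\lambda_i\big(LP(T,S)L^\top\big).$$

*Proof.* The case $T=0$ is trivial. Otherwise the posterior density of $\eta$ belongs to $\mathcal F_k$, with $H$ replaced by $H+F^\top SF$. Let $M$ be the expectation of its covariance matrix, and put $V=I+F^\top SF$.

Apply Lemma 3.3 to the posterior distribution of $V^{1/2}\eta$, with a nonrandom projection $\Pi$, and average over the data. The posterior expectation of $H$ averages to the prior expectation $\bar H$. Thus
$$\operatorname{tr}\Pi\big\{2I-V^{1/2}MV^{1/2}-V^{-1/2}(\bar H+F^\top SF)V^{-1/2}\big\}\le8k .$$
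Since $0\preceq V^{-1/2}\Pi V^{-1/2}\preceq I$, Lemma 3.4 yields
$$\operatorname{tr}\Pi(I-V^{1/2}MV^{1/2})\le8k+\operatorname{tr}\big\{V^{-1/2}\Pi V^{-1/2}(\bar H-I)\big\}\le24k. \tag{3.6}$$
Hence $\Delta=(I-V^{1/2}MV^{1/2})_+$ satisfies $0\preceq\Delta\preceq I$ and $\operatorname{tr}\Delta\le24k$.

The matrix $N=V^{-1/2}F^\top L^\top LFV^{-1/2}$ has the same nonzero eigenvalues as $LP(T,S)L^\top$. The Bayes risk is
$$\operatorname{tr}LFMF^\top L^\top=\operatorname{tr}NV^{1/2}MV^{1/2}\ge\operatorname{tr}N-\operatorname{tr}N\Delta .$$
In an eigenbasis of $N$, the diagonal entries of $\Delta$ lie in $[0,1]$ and sum to at most $24k$. Therefore $\operatorname{tr}N\Delta\le\sum_{i\le24k}\lambda_i(N)$. ∎

THEOREM 3.2. *Let $X$ have any distribution not involving $\theta$, let $T$ attain* (2.1), *and put $\lambda_i=\lambda_i(LP(T,S)L^\top)$. Then*
$$\Phi-E\sum_{i\le24k}\lambda_i\ \le\ \rho\ \le\ \sup_{\theta\in B}R(\theta,\delta_T)\ \le\ \Phi .$$

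*Proof.* The upper bounds follow from Lemma 2.1. Under $\pi_T$ the parameter is independent of $X$. The lower bound follows by applying Theorem 3.1 conditionally on $X$ and taking expectations. ∎

*Remark.* In terms of the effective dimension $d_*=\Phi/E\lambda_1$, the theorem gives
$$1-24k/d_*\le\rho/\Phi\le1 .$$
For example, let $B$ be the ball of radius $m$, let $L=I$, and let the distribution of $S$ be orthogonally invariant. The expectation in (2.1) is concave and invariant in $T$, so $T=(m^2/p)I$ attains the maximum. Ordinary ridge regression is then within $24m^2/p$ of minimax for every $n$, with no moment condition on the design.

Since the argument works with each posterior separately, it also covers sequential designs. In such a design the $i$th row of $X$ is chosen as a function of the earlier data and of an independent randomization. Let $\mathcal S$ be a compact convex set of nonnegative definite matrices, which represents the budget. The function $\operatorname{tr}LP(T,S)L^\top$ is continuous, concave in $T$, and convex in $S$. It therefore has a saddle point $(T,S_0)$ in $\mathcal T\times\mathcal S$. Put $P_0=LP(T,S_0)L^\top$.

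COROLLARY 3.1. *For every sequential design with $S\in\mathcal S$ almost surely, and every estimator $\delta$,*
$$\sup_{\theta\in B}R(\theta,\delta)\ge\operatorname{tr}P_0-24k\,\lambda_1(P_0).$$
*For a nonrandom design with $X^\top X=S_0$, the estimator $\delta_T$ has maximum risk at most $\operatorname{tr}P_0$.*

*Proof.* The second assertion is Lemma 2.1. For the first, use the prior $\pi_T$. The likelihood is still proportional to $\exp(\theta^\top X^\top Y-\theta^\top S\theta/2)$, so the posterior has the same form as before. Let $\bar S\in\mathcal S$ be the expectation of $S$ under the joint distribution. Put
$$V=I+F^\top S_0F,\qquad J=V^{-1/2}F^\top(\bar S-S_0)FV^{-1/2},$$
and define $M$ and $N$ as in the proof of Theorem 3.1. The derivation of (3.6) now gives
$$\operatorname{tr}(I-V^{1/2}MV^{1/2}-J)_+\le24k .$$
The Bayes risk is thus at least $\operatorname{tr}N-\operatorname{tr}NJ-24k\lambda_1(N)$. Finally, $-\operatorname{tr}NJ$ is the derivative of $\operatorname{tr}LP(T,S)L^\top$ at $S_0$ in the direction $\bar S-S_0$. It is nonnegative because $S_0$ is a minimizer. ∎

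For one ellipsoid and a fixed covariance matrix, the best constant can be found by using a prior on the boundary. Let $C$ be a positive definite $d\times d$ matrix, with $d\ge2$, and let $\mathcal E=\{x:\|Cx\|=1\}$. On $\mathcal E$ write
$$\nu=C^2x,\qquad r=\|\nu\|,\qquad\mathbf n=\nu/r,\qquad\alpha=\mathbf n^\top C^2\mathbf n,\qquad\Pi=I-\mathbf n\mathbf n^\top .$$
Let $\nabla_{\mathcal E}$ denote the tangential gradient. For a vector field $b$ with Jacobian $\dot b$, let $\operatorname{div}b=\operatorname{tr}\Pi\dot b$. The sum of the principal curvatures is
$$h=\operatorname{div}\mathbf n=(\operatorname{tr}C^2-\alpha)/r .$$

For $t\ge0$ put
$$D=(C^{-2}+t^2I)^{-1},\qquad e(t)=\operatorname{tr}CD,\qquad g(t)=x^\top D\nu,$$
and define
$$\Psi(x)=-\frac1\pi\int_0^\infty t^2e(t)\log\{t^2g(t)\}\,dt. \tag{3.7}$$
As $t\to\infty$, the function $t^2g(t)-1$ and its tangential derivatives are $O(t^{-2})$, uniformly on $\mathcal E$. Hence $\Psi$ is smooth. Formula (3.7) was suggested by Jacobi's separation of variables on an ellipsoid, but that theory is not needed below.

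Let $\mu$ be the probability measure on $\mathcal E$ whose density with respect to surface area is proportional to $e^{-\Psi}$. For a sphere it is the uniform prior of [2]. The divergence theorem on $\mathcal E$ gives
$$\int\operatorname{div}b\,d\mu=\int b^\top s\,d\mu,\qquad\text{where}\quad s=\nabla_{\mathcal E}\Psi+h\mathbf n. \tag{3.8}$$

LEMMA 3.5. $\int\|s\|^2d\mu\le(\operatorname{tr}C)^2$.

*Proof.* By rotation and scaling, assume that $C=\operatorname{diag}(c_i)$ with $\max c_i=1$. Define
$$\beta=\frac2\pi\int_0^\infty\frac eg\,Dx\,dt,\qquad \sigma=\frac2\pi\int_0^\infty\frac eg\operatorname{tr}D\,dt .$$
Two elementary identities will be used:
$$Dx=\nu-t^2D\nu,\qquad\frac2\pi\int_0^\infty D\,dt=C. \tag{3.9}$$
The first gives $\nabla_{\mathcal E}\Psi=\Pi\beta$, and the second gives $\beta^\top\nu=\operatorname{tr}C^2$. Thus $s=\beta-(\alpha/r)\mathbf n$. Since $\|s\|^2=2\beta^\top s-\|\beta\|^2+\alpha^2/r^2$, it follows from (3.8) that
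$$\int\|s\|^2d\mu=\int\big\{2\operatorname{div}\beta-\|\beta\|^2+\alpha^2/r^2\big\}\,d\mu. \tag{3.10}$$
The integrand on the right will be bounded pointwise.

First consider $\|\beta\|^2$. Let $z=Cx$, a unit vector, and let $Q=I-zz^\top$. Let $M$ be the compression of $C^{-2}$ to $z^\perp$. Since $g=z^\top Dz$, direct multiplication shows that
$$(M+t^2I)^{-1}Q=D-Dzz^\top D/g .$$
Integration over $t$ gives
$$C^{-1}M^{-1/2}Q=I-\frac2\pi\int_0^\infty\frac{Dx\,z^\top D}g\,dt .$$
The left side maps any vector $v$ to a vector of length $\|Qv\|$. Suppose that no $x_i$ is zero, and take $v_i=1/x_i$. Then $z^\top Dv=e$, so $v$ is mapped to $v-\beta$. Also $z^\top v=\operatorname{tr}C$ and $v^\top\beta=\sigma$. The equation $\|v-\beta\|^2=\|v\|^2-(z^\top v)^2$ therefore reads
$$2\sigma-\|\beta\|^2=(\operatorname{tr}C)^2. \tag{3.11}$$
By continuity this holds on all of $\mathcal E$.

Next consider the divergence. Primes denote derivatives with respect to $t$. Note that $x^\top D^2\nu=-g'/(2t)$ and, by (3.9), that
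$$g=r^2(1-t^2\mathbf n^\top D\mathbf n). \tag{3.12}$$
With $u(t)=1/g(t)-1/r^2$, these relations give
$$\operatorname{div}\frac{Dx}g=\frac{\operatorname{tr}D-\mathbf n^\top D\mathbf n}g-\frac{2(x^\top D^2\nu-g\,\mathbf n^\top D\mathbf n)}{g^2}=\frac{\operatorname{tr}D}g-\Big(\frac ut\Big)'.$$
The product $eu/t$ vanishes at zero and at infinity, and $e'=-2t\operatorname{tr}CD^2$. Integration by parts yields
$$\operatorname{div}\beta=\sigma-\frac4\pi\int_0^\infty u\operatorname{tr}CD^2\,dt. \tag{3.13}$$

Finally, $\max c_i=1$ implies that $\alpha\le1$ and that
$$\operatorname{tr}CD^2\ge\frac1{(1+t^2)^2},\qquad \mathbf n^\top D\mathbf n\ge\frac\alpha{1+t^2}.$$
Put $a=\sqrt{1-\alpha}$. By (3.12), $r^2u\ge\alpha t^2/(1+a^2t^2)$. Hence
$$\frac8\pi\int_0^\infty u\operatorname{tr}CD^2\,dt\ \ge\ \frac{8\alpha}{\pi r^2}\int_0^\infty\frac{t^2\,dt}{(1+t^2)^2(1+a^2t^2)}=\frac{2\alpha}{r^2(1+a)^2}\ \ge\ \frac{\alpha^2}{r^2},$$
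because $\alpha(1+a)^2=(1-a)(1+a)^3\le27/16$. Together with (3.11) and (3.13), this shows that the integrand in (3.10) is at most $(\operatorname{tr}C)^2$. ∎

THEOREM 3.3. *Let $Z\sim N_p(\theta,\Sigma)$ with $\theta^\top K\theta\le1$, where $\Sigma$ and $K$ are positive definite. Under squared error loss, the minimax risk $\rho$ and the linear minimax risk $\Phi$ satisfy*
$$\Phi-\lambda_1(\Sigma)<\rho\le\Phi .$$
*For $\Sigma=I$, the supremum of $\Phi-\rho$ over balls of all radii and dimensions is one.*

*Proof.* This is the case $X=\Sigma^{-1/2}$, $L=I$, $k=1$. Let $T$ attain (2.1), and put
$$W=\Sigma(T+\Sigma)^{-1},\qquad P=WT=TW^\top,\qquad C=WTW^\top=WP,\qquad\kappa^2=\operatorname{tr}C .$$
Then $P$ is the posterior covariance matrix, $\Phi=\operatorname{tr}P$, and $C=P-P\Sigma^{-1}P$. Since $W$ is invertible, $T$, $P$, and $C$ have a common range $\mathcal V$.

By (2.2), $\operatorname{tr}WT_1W^\top\le\kappa^2$ for all $T_1\in\mathcal T$. Thus $W^\top W\preceq\kappa^2K$, and $\kappa>0$. Also $\operatorname{tr}(\kappa^2K-W^\top W)T\le0$, which forces $(\kappa^2K-W^\top W)T=0$. Hence $\kappa^2\theta^\top K\theta=\|W\theta\|^2$ on $\mathcal V$. The map $\theta=\kappa Px$ therefore takes
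$$\mathcal E=\{x\in\mathcal V:\|Cx\|=1\}$$
into the boundary of $B$.

If $\dim\mathcal V=1$, then $\Phi=\lambda_1(P)<\lambda_1(\Sigma)$, and the lower bound is trivial. Otherwise give $x$ the distribution $\mu$. The following argument is a van Trees inequality on a surface; compare Gill and Levit [16] and Jupp [17].

The Bayes estimator $\delta$ is bounded, so its bias $b(\theta)$ is smooth. Let $\Pi$ project $R^p$ onto the tangent space of $\mathcal E$ at $x$. The information inequality and completion of a square give
$$\begin{aligned}R(\theta,\delta)&\ge\|b\|^2+\operatorname{tr}(I+\dot b)\Sigma(I+\dot b)^\top\\&\ge\|b\|^2+2\operatorname{tr}(I+\dot b)P\Pi-\operatorname{tr}\Pi P\Sigma^{-1}P\\&=\|b\|^2+2\operatorname{tr}\dot bP\Pi+\operatorname{tr}\Pi(P+C).\end{aligned}$$
Application of (3.8) to $x\mapsto b(\kappa Px)$ gives $\kappa\int\operatorname{tr}\dot bP\Pi\,d\mu=\int b^\top s\,d\mu$. Also $\|b\|^2+2b^\top s/\kappa\ge-\|s\|^2/\kappa^2$. By Lemma 3.5,
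$$\rho\ge\int\operatorname{tr}\Pi(P+C)\,d\mu-\kappa^2=\Phi-\int\mathbf n^\top(P+C)\mathbf n\,d\mu .$$
Since $\Sigma-(P+C)=W\Sigma W^\top\succ0$, the first assertion follows.

For the second assertion let $\Sigma=I$. Fix $0<w<1$, and let $B$ be the ball of radius $m$, where $m^2+p=\ell^2=p/w$. Then $\Phi=(1-w)p$. Put
$$U=\frac{\|Z\|^2-\ell^2}{2\ell},\qquad\xi=EU=\frac{\|\theta\|^2-m^2}{2\ell}\le0,$$
and note that $\operatorname{Var}U=1-w/2+2\xi/\ell\le1$. Let $\psi(U)$ be $U$ truncated to $[-c,c]$, and consider
$$\delta=\{1-w-\psi(U)/\ell\}Z .$$
Stein's identity [18] gives
$$R(\theta,\delta)-\Phi=2w^2\ell\xi+E\big\{(\psi^2-2\psi')\|Z\|^2/\ell^2+4wU\psi\big\}. \tag{3.14}$$
The right side is at most $2w^2\ell\xi+c^2+4wc(1+|\xi|)$.

For each $p$ choose $\theta$ to maximize the risk on $B$. By the first assertion, (3.14) then exceeds $-1$, and so $\xi\to0$ as $p\to\infty$. Consequently $U$ has bounded second moments and converges in distribution to $N(0,1-w/2)$, while $\|Z\|^2/\ell^2\to1$ in mean. Letting $p\to\infty$ in (3.14), and then $c\to\infty$, gives
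$$\liminf_{p\to\infty}(\Phi-\rho)\ge2-(1+4w)(1-w/2)\ge1-4w .$$
Since $w$ is arbitrary, the proof is complete. ∎

*Remark.* Let $X=L=I$, and let $B$ be a product of $k$ of the balls just considered. Using $\delta$ in each factor shows that $\Phi-\rho$ can be arbitrarily close to $k$, while every $\lambda_i$ is less than one. Thus $24k$ in Theorems 3.1 and 3.2 cannot be replaced by any integer smaller than $k$.

## 4. COMMENTS

The priors of Section 3 are nearly least favorable. The exact least favorable prior for general elliptical bounds is not identified here. The constant $24$ has not been optimized, and it is natural to ask whether (1.1) holds with $k$ in place of $24k$. Theorem 3.3 settles the best constant only for one ellipsoid and a fixed covariance matrix, and only with the remainder measured by $\lambda_1(\Sigma)$.

The lower bound in (1.1) is informative when the effective dimension is large compared with $k$. In particular, it says nothing about a rectangle, where $k=p$. When the effective dimension is small, the multiplicative bounds of [5, 8, 10] remain preferable in the settings which they cover.

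Lemma 3.5 also has a geometric reading. The integral $\int\|s\|^2d\mu$ is the Rayleigh quotient of $e^{-\Psi/2}$ for the operator $-4\Delta_{\mathcal E}+h^2$, where $\Delta_{\mathcal E}$ is the Laplace–Beltrami operator. On an ellipsoid with semi-axes $a_1,\dots,a_d$, the lowest eigenvalue of this operator is therefore at most $(\sum1/a_i)^2$.
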